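# Between Bertrand and Diamond: Consumer Search, Concentration and Markups When the Price Distribution Is Public

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a homogeneous good market where identical unit-demand consumers see the distribution of posted prices, but not who posts which price. They sample shops at random, with replacement, at cost $s$ per additional visit. Sellers have a common marginal cost, post one price each, and have arbitrary shares of visits, the largest being $w$. Let $v$ be the monopoly markup and $\ell=\log(1/w)/\log\log(1/w)$. We obtain three results. First, as $w\to0$, the expected markup in every equilibrium, including mixed and asymmetric ones, lies between $(1-o(1))\min\{v,s/(w\ell)\}$ and $(1+o(1))s/w$. Second, in markets with a fringe of small shops, the upper bound is attained, and the lower bound is attained within a factor of 19. Thus the logarithmic factor cannot be removed. Third, with free entry of single-shop firms, prices can approach the monopoly level even as search costs and set-up costs both vanish.

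**Key Words:** *Sequential Search, Diamond Paradox, Concentration, Entry, Electronic Commerce*

**JEL Classification:** *C72, D43, D83, L11, L13, L81*

# 1 Introduction

Electronic commerce made it cheap to visit a shop. It also made it cheap to open one. The first change helps consumers find a low price. The second adds to the number of places where they have to look.

Mazón & Pereira (2001) build a model with both changes. Their consumers can work out which prices are on offer, but do not know which Web site carries which price, so they pick sites at random. A firm that opens another shop therefore receives a larger share of visits. Their market has at most three shops, and firms take reservation prices as given. The lowest-cost shops then charge their monopoly price, as in Diamond (1971).

Three questions arise if we keep this form of ignorance, but let consumers see the prices actually posted. First, how do markups depend on the division of visits among firms? Stiglitz (1987) observed that a price cut is less worth looking for when there are many sellers, and asked if duopolies are more competitive than atomistic markets. Second, how small must search costs be for the market to be competitive? Menzio & Trachter (2015) solved the case of one large seller facing a continuum of small ones. To our knowledge there is no answer for a general oligopoly. Third, does cheap search deliver low prices when the number of shops is endogenous?

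We address these questions with bounds that hold for every division of visits and every equilibrium. We assume identical consumers with unit demands, sampling with replacement, a common marginal cost, and one price per firm.

The benchmark is the search cost divided by the largest share of visits, $s/w$. A larger discount than this lets the largest firm take all consumers from rivals that charge a common price. When $w$ is small, the expected markup is at most about $s/w$. The markup is also at least about $s/(w\ell)$, unless it reaches the monopoly level first. No other feature of market structure enters the bounds. With $n$ equal firms, the markup is $ns$ up to a logarithmic factor, until it reaches the monopoly level.

The factor $\ell$ reflects a real multiplicity of equilibria. Several firms, none of which can draw consumers away by itself, may do so when their discounts happen to coincide. We prove that there are markets with an equilibrium whose markup is of order $s/(w\ell)$.

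With free entry of single-shop firms, what matters is the ratio of the set-up cost to the search cost. If it is large, only one firm enters. If it is sufficiently small, so many enter that price cuts are not worth finding. In an intermediate range, markups are of the order of the search cost.

The model is in Section 2, and the bounds are in Section 3. Section 4 shows that they are attained. Section 5 adds an entry stage, and Section 6 reviews earlier work. The Appendix contains all proofs.

# 2 The Model

In this section we describe the price game for a given market structure.

### (a) The Setting

There are $n\ge1$ ***firms***. Firm $i$ receives a fraction $w_i$ of all visits, its ***traffic***, for instance because it owns that fraction of the shops. We order firms so that $w_1\ge\dots\ge w_n>0$. The remaining traffic, $w_0=1-\sum_iw_i\ge0$, goes to a ***fringe***, a continuum of independent shops. The fringe may be absent. A ***seller*** is a firm or a fringe shop.

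All sellers have the same constant marginal cost. Prices are measured net of this cost, so a price is a markup. Prices lie in $[0,v]$, where $v>0$ is the consumers' net valuation. If firm $i$ charges $p_i$, and the fringe's prices are described by a measure $H$ of mass $w_0$, the market price distribution is
$$F=H+\sum_iw_i\delta_{p_i}.$$

### (b) Consumers

There is a unit mass of risk neutral consumers, who each want one unit. We assume:

**(H.1)** Consumers observe the realized distribution $F$, also after a deviation, but cannot direct their visits.

**(H.2)** Visits are independent draws from $F$. The first is free, and each further visit costs $s>0$. An indifferent consumer buys.

Let $G(t)=\int(t-p)^+dF(p)$. The optimal rule is to accept a price if and only if it does not exceed the ***reservation price*** $R$, defined by $G(R)=s$ (McCall (1970)). The ***accepted traffic*** is $A=F[0,R]$. Let $\bar p$ be the average price paid, which is also industry profit. Then $G(R)=A(R-\bar p)$, so
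$$\bar p=R-s/A,\qquad A\ge s/R. \tag{1}$$

### (c) Firms

A seller with price $p$ sells $\mathbf 1\{p\le R\}/A$ per unit of traffic. Sellers choose prices simultaneously, and firms may randomize independently. A firm takes into account its effect on $R$ and $A$. A fringe shop has no such effect, so its expected sales per unit of traffic at price $x$ are
$$Q(x)=E\big[\mathbf 1\{x\le R\}/A\big].$$

Throughout, we write
$$w=w_1,\qquad P=\frac sw,\qquad L=\log\frac1w,\qquad \ell=\ell(w)=\frac{L}{\log L}.$$
The function $\ell$ is used only for small $w$.

### (d) Equilibrium

An ***equilibrium*** consists of a mixed strategy for each firm and a measure $H$ such that:

**(E.1)** each firm's strategy maximizes its expected profit;

**(E.2)** $H$ is concentrated on the maximizers of $xQ(x)$ over $[0,v]$.

# 3 Equilibrium of the Price Game

In this section we show that an equilibrium exists, and bound the markup in all equilibria.

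**Proposition 1:** Every market has an equilibrium. It can be chosen so that firms with equal traffic use the same strategy. §

## 3.1 The Upper Bound

**Proposition 2:** For all $s$ and $v$, every equilibrium satisfies the following.

**(i)** If $w\le1/32$, then $E[((R-P)^+)^2]\le49wP^2$. In particular,
$$E\bar p\le(1+7\sqrt w)\,\frac sw.$$

**(ii)** If $w<1$, then $E\bar p\le\dfrac{9s}{w(1-w)^2}$. §

The intuition is as follows. The reservation price never exceeds the largest firm's price by more than $P$. If markups were well above $P$, this firm could take much of the market at a substantial margin. It would refrain only if it were already earning far more than its share of industry profit. The other sellers' option to cut prices rules that out.

## 3.2 The Lower Bound

**Proposition 3:** For every $\varepsilon\in(0,1)$ there is $w_\varepsilon>0$ with the following property. In every market with $w\le w_\varepsilon$, for all $s$ and $v$, and in every equilibrium,
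$$\bar p\ \ge\ (1-\varepsilon)\min\Big\{v,\ \frac{s}{w\,\ell(w)}\Big\}$$
with probability at least $1-\varepsilon$. Moreover, each seller's expected profit per unit of traffic is at least the right-hand side. §

The starting point is Diamond's deviation, in which cheap sellers raise their prices. Under (H.1) this has two costs. The ***Rejection*** effect is the risk that the higher price is refused. The ***Readmission*** effect is the loss of sales to rivals who become acceptable because the reservation price rises.

At prices below $P/\ell$, rejection requires many firms to discount at once, which is unlikely. The Readmission effect is harder to control. A small rise in $R$ may admit many rivals, and it matters most in the rare states where few sellers are accepted. We bound it using the rivals' own incentives: a seller who is often just above $R$ would rather cut its price.

**Corollary 1:** Fix $v$, and take any sequence of markets and equilibria.

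**(i)** If $w$ stays bounded away from 1 and $s/w\to0$, then $E\bar p\to0$.

**(ii)** If $w\to0$ and $s\ge vw\ell(w)$, then $\bar p\to v$ in probability.

**(iii)** With $n$ equal firms and no fringe, $E\bar p\le72s$ if $n=2$. As $n\to\infty$,
$$(1-o(1))\min\Big\{v,\ ns\,\frac{\log\log n}{\log n}\Big\}\le E\bar p\le(1+o(1))\,ns.$$
§

Parts (i) and (ii) give conditions for the Bertrand and the Diamond outcomes. Part (ii) allows $s\to0$. Part (iii) answers Stiglitz's question in this model: if $72s<v$, every duopoly equilibrium has a lower expected price than every equilibrium with sufficiently many equal firms.

The relevant measure of concentration is the largest share. A market with $n$ equal firms has Herfindahl index $1/n$. A market with one firm of share $1/n$ and a fringe has index $1/n^2$. The same bounds apply to both.

# 4 High Price and Low Price Equilibria

In this section we show that the upper bound has the right constant, and the lower bound has the right order.

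**Proposition 4:** **(i)** If $v\le P$, it is an equilibrium for all sellers to charge $v$. **(ii)** With one firm and a fringe, every equilibrium has $E\bar p\ge\min\{v,P\}$. §

This suggests that the markup might always be of order $\min\{v,P\}$. The next result shows that it is not.

**Proposition 5:** There is $m_0$ such that the following holds. Let $m\ge m_0$, $w\le m^{-18m}$ and $v\ge P$. The market with $m$ firms of traffic $w$ each, and a fringe of traffic $1-mw$, has an equilibrium in which
$$\bar p\le \frac{P}{m-1}$$
with probability one. In particular, for every small $w$, taking $m=\lfloor\ell/18\rfloor$ gives an equilibrium with $\bar p\le19P/\ell$. §

The intuition is a ***Coincidence*** effect. Suppose each of the $m$ firms runs a deep discount with probability $m^{-C}$, for some constant $C$. All do so together with probability $m^{-Cm}$. They then act like one firm of traffic $mw$, and can take the market from sellers who charge more than about $P/m$. A seller who is accepted in this event multiplies its sales by about $1/(mw)$. The event can thus discipline prices even when its probability is close to $w$, which permits $m$ of order $\ell$. The proof uses a fixed point argument, and does not compute the strategies.

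When $v=P$, Propositions 4 and 5 give two equilibria of the same market, with markups $P$ and at most $19P/\ell$.

Two points remain open. We do not determine the best constant in the lower bound, which lies between 1 and 19. Nor do we show that low price equilibria exist with equal firms and no fringe. Also, Propositions 3 and 5 are asymptotic, and the thresholds our proofs give for $w$ are extremely small.

# 5 Incentives to Open Shops

In this section market structure is endogenous. In a first stage, each of an unlimited number of firms may open one shop at a set-up cost $K\in(0,v)$. If $n$ firms enter, each has traffic $1/n$, and they play the price game. We consider subgame perfect equilibria with pure entry decisions, and allow any selection of price equilibria. Such equilibria exist: select symmetric price equilibria, and take the first $n$ at which one more entrant would make a loss.

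**Proposition 6:** In every such equilibrium:

**(i)** If $K>36s$, one firm enters and charges $v$.

**(ii)** If $\frac54s\le K<\frac32s$ and $v\ge3s$, then $2\le n\le784$. Hence $E\bar p\le Cs$ for an absolute constant $C$.

**(iii)** Fix $\varepsilon\in(0,1)$. If $K/v\to0$ and $K\le(1-\varepsilon)\,s/\ell(K/v)$, then $nK/v\to1$ and $E\bar p/v\to1$. §

All three cases are compatible with $s$ and $K$ both tending to zero. Thus a technology that reduces both costs need not reduce markups. In case (iii), set-up costs absorb almost all the gains from trade.

Proposition 2 also limits what Mazón & Pereira (2001) call the *Market Penetration* effect. Let firms open several shops, with traffic divided equally among shops. Suppose there are $N$ shops, and the largest firm owns $k\le N/2$. If firms cover their set-up costs, then
$$NK\le E\bar p\le36sN/k.$$
The largest firm's whole investment, $kK$, is therefore at most $36s$, however large $v$ is.

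# 6 Related Literature

This section compares our results with three lines of work.

First, there are models where consumers know the actual price distribution. These include Salop & Stiglitz (1977), Carlson & McAfee (1983) and Rob (1985). The idea that more sellers can weaken competition by making a price cut harder to find is due to Stiglitz (1987), who develops it mainly for single-price equilibria. With two equal firms, our game is one in which consumers switch for a discount above a fixed amount, as in Shilony (1977). Adam (2001) lets consumers observe the price distributions of several groups of sellers and direct their search among groups, and obtains competitive prices.

The closest paper is Menzio & Trachter (2015). For one large seller and a continuum of small ones, they show that the equilibrium is unique and mixed, and that buyers capture all the gains from trade as search frictions vanish. The mechanism by which a large seller prices small ones out of the market is theirs, and Proposition 4(ii) concerns their market structure. We allow any number of firms of any sizes, and our bounds are uniform in the search cost and the market structure. The Coincidence effect requires several firms.

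Second, there are models where consumers do not observe deviations. These include Diamond (1971), Reinganum (1979), Stahl (1989) and Mazón & Pereira (2001). Our results do not contain those of the last paper, which has elastic demand, unequal costs, captive consumers and sampling without replacement. In Stahl (1989), as in Rosenthal (1980), entry can raise prices because some consumers compare prices and others do not. Our consumers are identical. Kuniavsky (2014) and Hanazono & Kudoh (2018) study other ways in which firm size affects prices under sequential search.

Third, we borrow two techniques. Bergemann, Brooks & Morris (2021) bound prices in all equilibria by adding up, across firms, deviations that cap a firm's price. They fix the distribution of the number of quotes per consumer. We use the same family of deviations in Proposition 2. The limit step in Proposition 1, based on upper semicontinuity of total profit, follows Dasgupta & Maskin (1986) and Reny (1999).

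# Appendix

We write $E[X;\mathcal E]$ for $E[X\mathbf 1_{\mathcal E}]$, and $|S|$ for the traffic of a set $S$ of sellers. Sums over sellers are weighted by traffic, and are integrals on the fringe. The price $\min\{s,v\}$ is always accepted, so equilibrium profits are positive, and equilibrium prices are positive almost surely.

**Lemma 1:** Fix all prices, and let one seller change its price from $p_j$ to $x\le R$.

**(i)** The new price is accepted.

**(ii)** If $x\le p_j$, the new accepted traffic is at most $A+w$. It is at most $A$ if also $p_j\le R$.

**(iii)** If $x\ge p_j$, the new accepted traffic is at most $F[0,R+wx/A]$. §

**Proof.** After the change the seller contributes zero to $G(x)$, so $G(x)\le s$ still holds. This gives (i). A price cut weakly raises $G$ and lowers $R$, so no other seller becomes accepted. This gives (ii). A rise to $x$ lowers $G$ by at most $wx$ at every point, and $G(R+y)\ge s+Ay$ for $y\ge0$. So $R$ rises by at most $wx/A$, which gives (iii). ∎

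## Proof of Proposition 1

Perturb the game by drawing the common search cost $\sigma$ uniformly from $[s,s+\epsilon]$ after prices are set. The reservation price $R_\sigma$ is continuous in $(F,\sigma)$, with the weak topology on $F$. It is concave in $\sigma$, with right derivative $1/A_\sigma$. Given $F$, a seller with price $x$ therefore expects to sell
$$\big[(R_{s+\epsilon}-x)^+-(R_s-x)^+\big]/\epsilon$$
per unit of traffic. This is continuous.

Map each profile to the set of profiles of measures, of the appropriate masses, concentrated on best replies. This correspondence has a closed graph and nonempty convex values on a compact convex set of measures. It has a fixed point by Glicksberg (1952). We may restrict it to profiles where firms with equal traffic use the same strategy. Take a weak limit of fixed points along a sequence $\epsilon\to0$.

Let $\pi_j$ be the supremum of seller $j$'s expected profit per unit of traffic. After any cut, an accepted price lies strictly below the new reservation price, and $A$ does not rise. Hence
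$$\pi_j=\sup_x\,x\,E[\mathbf 1\{x<R\}/A],$$
with $R$ and $A$ evaluated at $p_j=x$. The function $A$ is upper semicontinuous in $(F,\sigma)$, and bounded away from zero by (1). So $\pi_j$ is lower semicontinuous in the profile and the law of $\sigma$. By (1), $E\bar p$ is upper semicontinuous.

In each perturbed equilibrium the sum of the $\pi_j$ equals $E\bar p$. In the limit it is therefore at most $E\bar p$. But $E\bar p$ is the sum of actual profits, and no seller earns more than $\pi_j$. So every firm, and almost every fringe shop, earns $\pi_j$. ∎

## Proof of Proposition 2

Let seller $j$ replace $p_j$ by $\min\{p_j,t\}$. When $R<t$ it loses nothing. Using Lemma 1 when $R\ge t$, optimality gives
$$E\Big[\frac{p_j\mathbf 1\{p_j\le R\}}{A};R\ge t\Big]\ge E\Big[\frac{\min\{p_j,t\}}{\min\{1,A+w\}};R\ge t\Big].\tag{2}$$
Adding over sellers,
$$E[\bar p;R\ge t]\ge E\Big[\frac{t-G(t)}{A+w};R\ge t\Big].\tag{3}$$

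Given the other prices, let $\rho(t)$ and $d(t)$ be the reservation price and firm 1's sales when firm 1 charges $t$. Put $d=d(p_1)$. The equation $G(R)=s$ shows that $\rho$ is Lipschitz, that $\rho'(t)=d(t)$ almost everywhere, and that $\rho(t)\le t+P$.

Firm 1 does not gain from charging $\min\{p_1,t\}$, so
$$E[p_1d;p_1>t]\ge E[t\,d(t);p_1>t].$$
Multiply by $kt^{k-1}$, where $k\ge1$, and integrate over $t\geq 0$. Use that $p_1\le R$ when $d>0$, that $t\ge(\rho(t)-P)^+$, and that $\rho(0)\le P$. This gives
$$E[R^{k+1}d]\ \ge\ k\,E\!\int_0^{p_1}t^k\rho'(t)\,dt\ \ge\ \frac{k}{k+1}E\big[((R-P)^+)^{k+1}\big].\tag{4}$$

**(i)** Let $Z=R-s$, so $Z\ge\bar p$. In (3) we have $G(t)\le s$. Integrating over $t\ge s$ gives $E[Z^2/(A+w)]\le2E[Z^2]$. If $d>0$, then $A\ge w$ and $d=w/A\le2w/(A+w)$. So $E[Z^2d]\le4wE[Z^2]$.

Let $Y=\|(R-P)^+\|_2$. By (4) with $k=1$,
$$Y/\sqrt2\le\|Z\sqrt d\|_2+s\le2\sqrt w\,(P+Y)+wP.$$
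For $w\le1/32$ we have $2\sqrt{2w}\le1/2$, and therefore $Y\le7\sqrt wP$. Finally, $E\bar p\le ER\le P+Y$.

**(ii)** Add (2) over all sellers other than firm 1:
$$E[R(1-d);R\ge t]\ge E[(1-w)t-s;R\ge t].$$
Multiplying by $kt^{k-1}$ and integrating,
$$E[R^{k+1}(1-d)]\ge\frac{k(1-w)}{k+1}E[R^{k+1}]-sE[R^k].$$
Add (4), and use $s\le P$ and $((R-P)^+)^{k+1}\ge R^{k+1}-(k+1)PR^k$. We obtain
$$\frac{k(1-w)-1}{k+1}E[R^{k+1}]\le(k+1)P\,E[R^k].$$
Take $k=2/(1-w)$. Since $E[R^{k+1}]\ge ER\cdot E[R^k]$, we get $ER\le(k+1)^2P\le9P/(1-w)^2$. ∎

## Proof of Proposition 3

We first show that sellers cannot often be just above the reservation price.

**Lemma 2:** In an equilibrium, let $S$ be a random set of sellers. Suppose each firm's membership depends only on its own price and a private coin, and the fringe part of $S$ is deterministic. Then, for every $\delta>0$,
$$E\,\frac{|\{j\in S:R<p_j\le(1+\delta)R\}|}{A+w}\ \le\ \delta\,E\,\frac{|\{j\in S:p_j\le R\}|}{A}.$$
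§

**Proof.** Condition on seller $j$'s price and coin. Almost surely the price is a positive best reply. So dividing it by $1+\delta$ raises expected sales by at most a fraction $\delta$. By Lemma 1, this cut never lowers sales, and raises them by at least $1/(A+w)$ per unit of traffic when $R<p_j\le(1+\delta)R$. Multiply the resulting inequality by $\mathbf 1\{j\in S\}$, take expectations, and add over sellers. ∎

We use the following Chernoff bounds (Mitzenmacher & Upfal (2005), Chapter 4). Let $X$ be a nonnegative constant plus a sum of independent variables with values in $[0,1]$.

- If $EX\le\mu$, then $\Pr(X\ge x)\le(e\mu/x)^x$ for $x\ge\mu$, and $\Pr(X\ge2\mu)\le e^{-\mu/3}$.
- If $EX=\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$.

Fix $\varepsilon\in(0,1)$, and put
$$t^*=\min\{v,(1-\varepsilon)P/\ell\},\qquad\kappa=(\log L)^2.$$
Below, $w$ is smaller than a threshold that depends only on $\varepsilon$.

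Suppose that $0<t\le t^*$ and $EG(t)\le\kappa wt$. Put $M=P/t\ge\ell/(1-\varepsilon)$. The first Chernoff bound, applied to $G(t)/(wt)$, gives
$$\Pr\big(G(t)>s-wt\big)\le\Big(\frac{e\kappa}{M-1}\Big)^{M-1}\le w^{1+\varepsilon}.\tag{5}$$
The last step holds because $(M-1)\log\frac{M-1}{e\kappa}$ increases with $M$ in this range, and equals $(1+o(1))L/(1-\varepsilon)$ at the smallest $M$. In particular, $\Pr(R<t)\le w$.

**Lemma 3:** In every equilibrium, $EG(t^*)\le\kappa wt^*$. §

**Proof.** Suppose not. The function $EG(t)/t$ is continuous, and tends to zero as $t\to0$ because prices are positive. So there is $t\le t^*$ with
$$EG(t)=\kappa\eta,\qquad\text{where }\eta=wt.$$
Then (5) applies. Define
$$\Theta=E\frac1{A+w}\ge\frac12,\qquad B=F[0,t),\qquad\Delta=F(R,R+\eta/A].$$

*Step 1: the deviation.* Let each seller, unilaterally, replace $p_j$ by $\max\{p_j,t\}$, and add up the gains. When $R<t$, the sum is at least $-t$. When $R\ge t$, by Lemma 1 it is at least
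$$\frac{tB}{A+\Delta}-\frac{tB-G(t)}A\ \ge\ \frac{G(t)}A-t\,\frac BA\cdot\frac{\min\{\Delta,A\}}A.$$
The expected sum is not positive, so
$$E\Big[\frac{G(t)}A;R\ge t\Big]\le\eta+t\,E\Big[\frac BA\cdot\frac{\min\{\Delta,A\}}A;R\ge t\Big].\tag{6}$$

*Step 2: the left side of (6).* Let $X_i=w_i(t-p_i)^+$. Let $G_{-i}(t)$ and $A_{-i}$ be the contributions of the other sellers to $G(t)$ and $A$. If $G_{-i}(t)\le s-\eta$, then $R\ge t$ whatever $p_i$ is.

Given the other prices, both $X_i$ and $1/(A_{-i}+w)$ are nonincreasing in $p_i$, so their covariance is nonnegative. Since $A_{-i}\le A\le A_{-i}+w$,
$$E\Big[\frac{X_i}A;R\ge t\Big]\ge EX_i\cdot E\Big[\frac1{A_{-i}+w};G_{-i}(t)\le s-\eta\Big]\ge EX_i\cdot E\Big[\frac1{A+w};G(t)\le s-\eta\Big].$$
The inequality between the outer terms also holds for the fringe's contribution to $G(t)$, which is constant. By (5), the last factor is at least $\Theta-w^\varepsilon\ge\Theta/2$. So the left side of (6) is at least $\kappa\eta\Theta/2$.

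*Step 3: levels of accepted traffic.* Let $b=4wL$. Consider the levels $a=b,2b,4b,\dots$, up to the first that is at least 1. For each level, define a set $S_a$ of cheapest sellers.

- If $4a\ge1$, it contains all sellers.
- Otherwise, take a $4a$-quantile of the expected price distribution $EF$. Include all sellers priced below it. Include firms priced exactly at it by independent coin tosses, and the same fraction of the fringe at that price. Choose the coins' bias so that $E|S_a|=4a$.

Let $\beta=\max\{EB,4b\}$. Let $\Omega$ be the event on which all of the following hold:

- $t\le R\le2P$;
- $2a\le|S_a|\le8a$ for every level with $4a<1$;
- $B\le2\beta$, and also $B\ge\beta/2$ if $\beta=EB$.

The first condition fails with probability at most $50w$, by (5) and Proposition 2(i). There are $O(L)$ other inequalities. By the Chernoff bounds, each fails with probability at most $e^{-4b/(8w)}=w^2$. So $\Pr(\Omega^c)\le51w$.

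For every level, using $\min\{1,8a/A\}\le9a/(A+a)$ and $a\ge w$,
$$E\,\frac{|\{j\in S_a:p_j\le R\}|}A\le E\min\Big\{1,\frac{8a}A\Big\}+w^2\le10a\Theta.\tag{7}$$

*Step 4: the right side of (6).* Let $\Omega_a$ be the part of $\Omega$ where $a$ is the smallest level with $A\le a$. Put $\delta_b=1/M$, and $\delta_a=2w/a$ for $a>b$. Three facts hold on $\Omega_a$.

First, $A\ge s/R\ge w/2$, so $A+w\le3A$.

Second, $\eta/A\le\delta_aR$. For $a=b$ this follows from $A\ge s/R$. For $a>b$ it follows from $A>a/2$ and $t\le R$.

Third, the members of $S_a$ with prices in $(R,R+\eta/A]$ have traffic at least $\min\{\Delta,A\}$. This is clear if $S_a$ contains all sellers in that interval. Otherwise, all members of $S_a$ have prices at most $R+\eta/A$, and $|S_a|\ge2A$.

These facts, Lemma 2 and (7) give
$$E\Big[\frac{\min\{\Delta,A\}}A;\Omega_a\Big]\le30a\delta_a\Theta\le\begin{cases}120\,w\Theta\log L,&a=b,\\ 60\,w\Theta,&a>b.\end{cases}$$

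It remains to bound the weight $B/A$. It is at most 1 whenever $R\ge t$. For $a>b$, it is at most $4\beta/a$ on $\Omega_a$. Such an $\Omega_a$ is empty unless $a\ge\beta/2$, because either $\beta=4b$, or $a\ge A\ge B\ge\beta/2$. The sum of $4\beta/a$ over levels $a\ge\beta/2$ is at most 16. So (6) yields
$$\kappa\eta\Theta/2\le52\eta+(120\log L+960)\,\eta\Theta.$$
Since $\Theta\ge1/2$ and $\kappa=(\log L)^2$, this is false for small $w$. ∎

We can now finish the proof. By Lemma 3 and (5), $\Pr(R<t^*)\le w$. By Lemma 1(i), any seller can earn at least $(1-w)t^*$ per unit of traffic by charging $t^*$.

Let $\mathcal E=\{R\ge t^*,\ G(t^*)\le w^{3/4}t^*\}$. By Markov's inequality, $\Pr(\mathcal E^c)\le w+\kappa w^{1/4}$. By (3) and Proposition 2,
$$\frac{t^*}2\,E\Big[\frac1{A+w};\mathcal E\Big]\le E\bar p\le\min\{v,2P\}\le\frac{2\ell t^*}{1-\varepsilon}.$$
Hence $\Pr(\mathcal E\cap\{A<\sqrt w\})\le8\ell\sqrt w/(1-\varepsilon)$. On the rest of $\mathcal E$,
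$$\bar p\ge t^*-G(t^*)/A\ge(1-w^{1/4})\,t^*.$$
All the exceptional probabilities tend to zero with $w$. Applying the argument with $\varepsilon/2$ in place of $\varepsilon$ proves Proposition 3. ∎

Corollary 1 follows by substitution in Propositions 2 and 3.

## Proof of Proposition 4

**(i)** If all other sellers charge $v$, then $G(v)\le wv\le s$ after any deviation. So all prices remain accepted, and a price cut adds no sales.

**(ii)** The function $Q$ is nonincreasing and left-continuous, so $xQ(x)$ is upper semicontinuous. Every point in the support of $H$ is therefore a maximizer. Let $\underline x$ be the lowest such point.

Suppose $\underline x<\min\{v,P\}$. Then $G(\underline x)\le w\underline x<s$ whatever the firm charges. A slightly higher price is always accepted and earns more, a contradiction. Thus $\underline x\ge\min\{v,P\}$. The price $\min\{v,P\}$ is then always accepted, and every seller earns at least this much per unit of traffic. ∎

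## Proof of Proposition 5

Choose the unit of money so that $P=m-\frac12$. Then $s=wP<mw$ and $v\ge2$. Throughout, $m$ is large, and constants in $O(\cdot)$ are absolute.

*Step 1: an auxiliary fixed point.* Let each firm, independently, be forced to charge 0 with probability $\alpha$, and otherwise use a common strategy $\Lambda$. Let $\mu$ be the mean fringe price. We claim there is a triple $(\alpha,\Lambda,H)$ such that:

- $H$ satisfies (E.2);
- if $\alpha<1$, then $\Lambda$ is concentrated on best replies;
- $\alpha$ maximizes $\alpha'(\mu-1)$ over $\alpha'\in[0,1]$.

To see this, add the coordinate $\alpha$ to the correspondence in the proof of Proposition 1. The third condition is preserved in the limit, since $\mu$ is continuous in $H$. In each perturbed game,
$$E\bar p=w_0\pi_0+(1-\alpha)mw\pi_1,$$
where $\pi_0$ and $\pi_1$ are the best profits per unit of traffic of a fringe shop and of a firm. The same semicontinuity argument then gives the first two conditions.

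Let $\Gamma(x)=\int(x-p)^+dH(p)$. We have
$$\Gamma(x)\ge(1-mw)(x-\mu),\qquad\Gamma(R)\le s.\tag{8}$$

If $\mu>1$, then $\alpha=1$, so $R\le P/m<1$. Fringe shops earn positive profits, so they all charge less than 1, a contradiction.

If $\mu<1$, then $\alpha=0$, and we have an equilibrium of the original game. By (8), $\bar p\le R\le1+2s\le P/(m-1)$, as required.

It remains to rule out $\mu=1$. Assume $\mu=1$ from now on. We will derive incompatible upper and lower bounds on $E[1/A]$.

*Step 2: preliminary bounds.* Let $\pi=\max_xxQ(x)>0$ and $r_0=P/m=1-\frac1{2m}$. As in Proposition 4, every point in the support of $H$ is a maximizer.

The highest support point is at least 1, and is sometimes accepted. So $\Gamma(1)\le s$.

The lowest support point $\underline x$ is at most 1. It is also at least $r_0$. Otherwise $G(\underline x)\le mw\underline x<s$ always, and a slightly higher price would earn more.

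It follows that $R\ge r_0$ whatever the firms charge. By (8), $R\le1+2s$. Since $(1-mw)\pi\le E\bar p$,
$$r_0\le\pi\le1+O(mw),\qquad E[1/A]=Q(r_0)\le\pi/r_0\le2.\tag{9}$$

For $\sigma\ge0$, define $r(\sigma)$ by
$$m\,r(\sigma)+\Gamma(r(\sigma))/w=P+\sigma.$$
This function is increasing and concave, with $r(0)=r_0$ and right derivative
$$h(\sigma)=\frac{w}{mw+H[0,r(\sigma)]}\le\frac1m.$$
The equation $G(R)=s$ says that $R=r\big(\sum_{i=1}^m\min\{p_i,R\}\big)$. Let $\Sigma=p_1+\dots+p_m$. Since $R\ge r_0>3/4$, we have two consequences:

- If $\Sigma\le3/4$, all firms are accepted, $R=r(\Sigma)$, and each firm sells $h(\Sigma)$.
- For $\sigma\le3/4$, the events $\{R<r(\sigma)\}$ and $\{\Sigma<\sigma\}$ coincide.

From $\Gamma(1)\le s$ we get $r(m)\ge1$. By concavity,
$$1\le r(\sigma)+mh(\sigma)\qquad\text{for }0\le\sigma\le m.\tag{10}$$

Let $\sigma_1=m\underline x-P\in[0,\frac12]$, so that $r(\sigma_1)=\underline x$. Let $c=\max\{\sigma_1,\frac14\}$. For $\sigma<\sigma_1$ we have $h(\sigma)=1/m$. For $\sigma<\frac14$ we have $r(\sigma)\le1-\frac1{4m}$, and (10) applies. Thus
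$$h(\sigma)\ge\frac1{4m^2}\qquad\text{for }0\le\sigma<c.\tag{11}$$

*Step 3: the firms' incentives.* When all firms charge 0, $1/A=h(0)/w$. So (9) and (11) give $\alpha^m\le8m^2w$, and hence $\alpha\le\frac12$. A firm's expected profit is at most $wE[R/A]\le3w$. Its best reply therefore earns at most $6w$.

Let $\Psi(\sigma)=\Pr(p_2+\dots+p_m\le\sigma)$. Considering a deviation by firm 1 to price $x$,
$$x\,h(\sigma+x)\,\Psi(\sigma)\le6w\qquad\text{for }x>0,\ \sigma\ge0,\ \sigma+x\le\tfrac34.\tag{12}$$
With (11), this implies
$$\Psi(c-2x)\le24m^2w/x\qquad\text{for }0<x\le\tfrac18.\tag{13}$$

*Step 4: the fringe's incentives.* We claim that
$$\Pr(\Sigma<c+u)\ge wu/2\qquad\text{for }0<u\le\tfrac14.\tag{14}$$
Let $z=r(\sigma_1+u)$. Then $\Gamma(z)\le2s$, so $z\le1+4s$ by (8). On $\{R<z\}$ all firms are accepted, so $A=mw+H[0,R]$. Writing $1=(mw+H[0,R])/A$ on that event, and using Fubini's theorem,
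$$\Pr(\underline x\le R<z)=mw\big(Q(\underline x)-Q(z)\big)+\int_{x<z}\big(Q(x)-Q(z)\big)\,dH(x).$$
Now $Q(x)=\pi/x$ on the support of $H$, and $Q(z)\le\pi/z$. So the right side is at least
$$\frac{\pi}{z^2}\big[mw(z-\underline x)+\Gamma(z)\big]=\frac\pi{z^2}\,wu\ge\frac{wu}2.$$
Since $\{R<z\}=\{\Sigma<\sigma_1+u\}$ and $\sigma_1\le c$, this proves (14).

*Step 5: the frequency of discounts.* Put
$$\tau=c+\frac1{8m},\qquad q=\Pr(p_1\le\tau/m),\qquad\bar q=\Pr(p_1\le\tfrac34).$$
We have $(1-\frac1m)\tau\le c-\frac1{8m}$. By independence and (13),
$$q^{m-1}\le\Psi\big((1-\tfrac1m)\tau\big)\le384m^3w.$$
Since $w\le m^{-18m}$, it follows that
$$\alpha\le q\le m^{-18}.\tag{15}$$

If $\Sigma<\tau$, the most expensive firm charges at most $\frac34$, and the other firms' prices add up to at most $(1-\frac1m)\tau$. By (14) and a union bound, $w/(16m)\le m\bar q\cdot384m^3w$. So
$$\bar q\ge m^{-5}/6144.\tag{16}$$

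*Step 6: an upper bound on $E[1/A]$.* If $\Sigma<\sigma\le\tau$, the cheapest firm charges at most $\tau/m$. Hence
$$\Pr(\Sigma<\sigma)\le mq\,\Psi(\sigma)\qquad\text{for }\sigma\le\tau.\tag{17}$$
Take $u=m^{-5}$. By (14) and (17), $q>0$ and $\Psi(c+u)\ge wu/(2mq)$. Then (12) and (15) give
$$h(c+2u)\le12mq/u^2\le12m^{-7}.$$
Let $z'=r(c-2u)$. By (10) and $h\le1/m$,
$$1-z'\le4u/m+mh(c+2u)\le16m^{-6}.$$
By (17) and (13), $\Pr(R<z')\le24m^3qw/u$. On this event $A\ge mw$. Using (9) and (15),
$$E[1/A]=Q(z')+E[1/A;R<z']\le\frac\pi{z'}+\frac{24m^2q}u\le1+O(m^{-6}).\tag{18}$$

*Step 7: a lower bound on $E[1/A]$.* The price $r_0$ is always accepted, and earns a firm at least $0.9w$. So any best reply $p\le\frac34$ satisfies $E[1/A\mid p_1=p]\ge1.2$. Firm 1 plays such a best reply with probability at least $\bar q-\alpha$. Since $1/A\ge1$ always,
$$E[1/A]\ge1+0.2(\bar q-\alpha).$$
By (15) and (16), this contradicts (18) for large $m$. So $\mu\ne1$, and the required equilibrium exists.

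Finally, $m=\lfloor\ell/18\rfloor$ satisfies $18m\log m\le\ell\log L=L$, that is, $w\le m^{-18m}$. For small $w$ it also satisfies $m\ge m_0$ and $m-1\ge\ell/19$. ∎

## Proof of Proposition 6

A sole entrant charges $v>K$, so $n\ge1$. Entrants cover their set-up costs, so
$$nK\le E\bar p\le v.\tag{19}$$

**(i)** If $n\ge2$, Proposition 2(ii) gives $E\bar p\le36ns$. This contradicts (19).

**(ii)** If $n>784$, Proposition 2(i) gives $E\bar p<\frac54ns$, which contradicts (19).

In a duopoly, a firm sells at least $\frac12$ whenever its price exceeds its rival's by at most $2s$. So charging $2s$ guarantees a profit of $s$, and no firm charges less than $s$ in equilibrium. Charging $3s$ then guarantees $\frac32s>K$. Hence $n\ne1$, and $E\bar p\le36\cdot784\,s$.

**(iii)** Let $N=n+1$. An additional entrant would earn at most $K$, and can guarantee $\min\{s,v\}/N$. Since $K/\min\{s,v\}\to0$, we have $N\to\infty$. By Proposition 3,
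$$K\ge(1-o(1))\min\Big\{\frac vN,\ \frac s{\ell(1/N)}\Big\}.$$
By (19), $N\le v/K+1$, so $\ell(1/N)\le(1+o(1))\ell(K/v)$. The second term in the minimum is thus at least $(1-o(1))K/(1-\varepsilon)$, and eventually cannot be the smaller one. Hence $NK\ge(1-o(1))v$. Together with (19), this gives both limits. ∎
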